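# Optimal Sub-sampling of Controlled Markov Noise with Unknown Dynamics and Off-policy Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how densely a trajectory of a finite controlled Markov chain with unknown transition probabilities can be sub-sampled at stopping times, so that the kept transitions have exactly a prescribed i.i.d. or Markov law. Each transition is kept or discarded before its outcome is seen. The prescribed law may depend on the unknown model. We assume irreducibility, regularity of this dependence, and that one exact sample can be drawn at finite expected cost. The optimal almost sure number of steps per kept transition is then the value of a linear program over occupation measures, and a single rule attains it for all models. For a fixed behaviour policy this value is the maximum, rather than the sum, of the known-model optimum and a supremum of ratios of relative entropy rates.

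For i.i.d. stationary transitions of an unknown irreducible chain, exactness costs at least as many steps per sample as there are states. If the total variation error is only required to vanish along the tail of the sequence, the optimum is one plus the larger of the reset time and the integrated autocorrelation time. Finally, we obtain the optimal rate at which sub-sampling can generate the i.i.d. data assumed in gradient temporal difference learning.

## 1 Introduction

Stochastic approximation algorithms are most easily analyzed when their data are independent. In reinforcement learning, however, the data come from one trajectory of a controlled Markov chain. One response is to extend the theory to Markov noise, as in [2, 5, 13, 21]. The other is to *sub-sample*: to update only at selected times, chosen so that the algorithm sees data of the kind for which it was analyzed. If the selected data have exactly the right law, every theorem about the algorithm carries over.

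Karmakar and Bhatnagar [5, Section 5] consider the second approach for the gradient temporal difference algorithms of [18]. They set it aside on the ground that stopping times cannot extract an i.i.d. sequence from a Markov chain. Such extraction is in fact possible, even for an unknown finite chain, by repeating the stopping rule of Lovász and Winkler [10]. The question that remains is how much of the trajectory must be thrown away.

Here we answer this question for finite controlled chains and a general class of target laws, under assumptions (A1)–(A4) below. The discarded transitions have two tasks.

* *Transport.* They must carry the process from the end of one kept transition to the start of the next.
* *Information.* If the target law depends on the model, they must contain enough information to reproduce that dependence.

Each task imposes linear constraints on their occupation measure. The obvious scheme first collects data to decide where to go, and then goes there, so it pays for the two tasks separately. A direct reuse of the transport data fails, because a path is correlated with the sample at which it ends. We show that the same transitions can nevertheless perform both tasks, with no error in law. The two sets of constraints therefore determine the optimum. In particular, if the rule for choosing the next state–action pair does not involve the model, an unknown chain can be sub-sampled exactly as densely as a known one.

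The closest earlier work falls into three groups.

For a *known* chain, optimal stopping rules and the reset time are studied in [11, 12]. Our transport constraints are the controlled version of their exit frequency equations.

For an *unknown* chain, [1, 10, 17] produce one exact stationary sample. Propp and Wilson [17] do so within a constant times the cover time. Storing transitions by state–action pair, in order to replay them as independent draws, is standard [8, 14, 17]. These works do not give optimal long-run rates.

Finally, Bernoulli factories [6, 15] transform samples from an unknown law exactly. Ratios of relative entropies govern the conversion of statistical experiments in Wang and Wilde [20], and exact sequential conversion in Li and Liu [9]. Our Lemma 3.6 is a tool of this kind. In conversion problems the output is any symbol the algorithm chooses to print. Here it must be the transition that the process is about to make.

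Our contribution is the solution of this constrained problem. The main device is the exchange buffer of Lemma 3.4. Its invariance property is in the spirit of Burke's theorem for queues [3], and its update resembles the carrier of a box–ball system [19].

Section 2 defines the problem and states the main theorem, which is proved in Section 3. Section 4 relaxes exactness. Section 5 treats i.i.d. sub-sampling and off-policy learning, and Section 6 lists some open questions.

## 2 Background, Problem Definition, and Assumptions

### 2.1 *Definition and Notation*

Let $S$ and $A$ be finite sets of states and actions, with $|S|\ge2$, and put $I=S\times A$. A *model* is a point $p=(p_i)_{i\in I}$ of $\Delta=\mathcal P(S)^I$, where $p_i$ is the law of the next state after the pair $i$. We write $q\gg p$ if $\operatorname{supp}p_i\subset\operatorname{supp}q_i$ for all $i$. The *face* $\Delta_p$ is the set of models with the same supports as $p$.

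Relative entropy is denoted by $D$. For tuples of distributions $u,v$ and nonnegative weights $c$, put
$$D_c(u\|v)=\sum_j c_jD(u_j\|v_j).$$
The symbol $|\cdot|$ applied to a vector is the $\ell^1$ norm.

We use the following consequence of the theorem of Keane and O'Brien [6].

**Lemma 2.1.** *Let $F:[0,1]\to(0,1)$ be continuous. There is a randomized procedure which, for every $z\in[0,1]$, produces a coin of bias $F(z)$ from an a.s. finite number of tosses of a coin of unknown bias $z$.*

Their theorem gives this on closed subintervals of $(0,1)$. Replacing each toss by a fair one with probability $1/2$ reduces $[0,1]$ to $[1/4,3/4]$.

### 2.2 *Problem Definition*

For each state $s$ a set $\Pi(s)\subset\mathcal P(A)$ of admissible action distributions is given. A *sub-sampling rule* acts as follows at time $t$, using the past and auxiliary randomness, but not the model.

1. It sees $X_t$ and chooses $\pi_t\in\Pi(X_t)$. The action $A_t$ is drawn from $\pi_t$.
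2. It sees $A_t$ and decides irrevocably whether to keep the coming transition.
3. The next state $X_{t+1}$ is drawn from $p_{(X_t,A_t)}$ and is observed.

Let $\tau_1<\tau_2<\cdots$ be the kept times. They must be a.s. finite for all models under consideration. Put
$$J_k=(X_{\tau_k},A_{\tau_k}),\qquad Y_k=X_{\tau_k+1},\qquad Y_0=X_0 .$$
A *target* is a family of distributions $K_p(x,\cdot)\in\mathcal P(I)$, indexed by states $x$ and by models $p$ in a set $\Theta$.

**Definition 2.1.** A rule is *exact* if, for every $p\in\Theta$, every initial state and every $k\ge0$,
$$\mathbb P_p(J_{k+1}=i\mid Y_0,J_1,Y_1,\dots,J_k,Y_k)=K_p(Y_k,i).$$

Given the past, $Y_k$ automatically has law $p_{J_k}$. We call a sequence with these conditional laws a *target chain*. If $K_p(x,\cdot)$ does not depend on $x$, the kept transitions $(J_k,Y_k)$ are i.i.d. If $K_p(x,(s,a))=1_{\{s=x\}}\pi(a|x)$, they form a trajectory of the policy $\pi$.

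Our assumptions are as follows.

**(A1)** Each $\Pi(s)$ is known, compact and convex. It contains a distribution $\pi_b(\cdot|s)$ of full support.

**(A2)** $\Theta$ is relatively open in $\Delta$. For every $p\in\Theta$, the matrix $P_p(s,y)=\sum_a\pi_b(a|s)p_{(s,a)}(y)$ is irreducible.

Let $\nu_p$ be its stationary law, and let $w_p(s,a)=\nu_p(s)\pi_b(a|s)$ be the corresponding ergodic occupation measure.

**(A3)** The map $p\mapsto K_p$ is locally the restriction of a $C^2$ map. The support $E_x$ of $K_p(x,\cdot)$ does not depend on $p$. For every $p\in\Theta$, the matrix $M_p(x,y)=\sum_iK_p(x,i)p_i(y)$ has a single recurrent class $R_p$.

Let $\mu_p$ be the stationary law of $M_p$, and put $e_p(i)=\sum_x\mu_p(x)K_p(x,i)$. We drop the subscript $p$ when it is clear.

**(A4)** For each $x$ there is a randomized procedure which, for every $p\in\Theta$, turns independent draws from the laws $p_i$ into one draw from $K_p(x,\cdot)$. Its expected number of draws is locally bounded in $p$.

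**Remark 1.** If $\Pi(s)=\{\pi_b(\cdot|s)\}$, the rule only watches a behaviour policy. If $\Pi(s)=\mathcal P(A)$, it has full control. Neither aperiodicity nor knowledge of the supports of the $p_i$ is assumed. Apart from the bound on the mean, (A4) is necessary, since an exact rule provides such a procedure.

**Remark 2.** Transitions may carry rewards, drawn independently given the state, action and next state. Our rules ignore the rewards, so the kept rewards have the correct conditional law.

### 2.3 *The optimal spacing*

A *flow* at $p$ is a family of vectors $m^x\in[0,\infty)^I$, $x\in R_p$, such that for every $s$,
$$m^x(s,\cdot)+K_p(x,(s,\cdot))\in\{t\pi:\ t\ge0,\ \pi\in\Pi(s)\},\tag{1}$$
$$\sum_a\big[m^x(s,a)+K_p(x,(s,a))\big]=1_{\{s=x\}}+\sum_im^x(i)p_i(s).\tag{2}$$
One may think of $m^x(i)$ as the mean number of transitions from $i$ discarded in a gap that starts at $x$. Put $m=\sum_x\mu_p(x)m^x$. The *information constraint* is
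$$D_m(p\|q)\ \ge\ D_{\mu_p}(K_p\|K_q)\qquad\text{for all }q\in\Theta\text{ with }q\gg p.\tag{3}$$
All three conditions are linear or convex in the flow, and they are linear inequalities once $\Pi(s)$ is described by its supporting half-spaces. Define
$$\gamma(p)=1+\inf\{|m|:\ (m^x)\text{ is a flow satisfying (3)}\}.$$

**Theorem 2.2 (Optimal exact sub-sampling).** *Under (A1)–(A4), $\gamma$ is finite on $\Theta$, and the following hold.*

*(i) Every exact rule satisfies $\liminf_n\tau_n/n\ge\gamma(p)$, $\mathbb P_p$-a.s., for every $p\in\Theta$.*

*(ii) There is one exact rule such that $\tau_n/n\to\gamma(p)$, $\mathbb P_p$-a.s., for every $p\in\Theta$ and every initial state.*

Let $Z=(\mathrm{Id}-P+\mathbf 1\nu)^{-1}-\mathbf 1\nu$. Then $Z\mathbf 1=0$, $\nu Z=0$ and $Z(\mathrm{Id}-P)=(\mathrm{Id}-P)Z=\mathrm{Id}-\mathbf 1\nu$.

**Corollary 1 (Fixed behaviour policy).** *Assume (A1)–(A4) with $\Pi(s)=\{\pi_b(\cdot|s)\}$ for all $s$. Then*
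$$\gamma(p)=\max\Big\{\,T(p),\ \sup_{q\in\Theta,\ q\gg p,\ q\ne p}\frac{D_e(p\|q)+D_\mu(K_p\|K_q)}{D_w(p\|q)}\Big\},\tag{4}$$
*where*
$$T(p)=\sum_x\mu(x)\max_{s,a}\frac1{\nu(s)}\Big[\frac{K_p(x,(s,a))}{\pi_b(a|s)}-Z(x,s)+(MZ)(x,s)\Big]$$
*is the optimal spacing when $p$ is known.*

The fraction in (4) is the relative entropy rate of the target chain divided by that of the observed chain.

We shall also need the second-order form of (3). For $h$ tangent to $\Delta_p$, put
$$\mathcal I_c(h)=\sum_ic_i\sum_y\frac{h_i(y)^2}{p_i(y)},\qquad \mathcal J_d(h)=\sum_xd_x\sum_{i}\frac{(\partial_hK_p(x,i))^2}{K_p(x,i)},$$
where the inner sums run over the supports. The *local information constraint* is
$$\mathcal I_m(h)\ge\mathcal J_{\mu_p}(h)\qquad\text{for all }h\text{ tangent to }\Delta_p.\tag{3$'$}$$

## 3 Main Results

We first prove the lower bound. We then build a rule that is exact for all models and nearly optimal close to one model. Finally we combine countably many such rules.

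Two elementary operations are used throughout.

To *fetch* a draw from $p_i$, follow $\pi_b$ until the pair $i$ occurs and record the next state. Then follow $\pi_b$ back to the state where the fetch began. All these transitions are discarded. The recorded state has law $p_i$ independently of the past. The duration has first and second moments that are locally bounded in $p$.

In a *plain step* from $x$, draw a pair from $K_p(x,\cdot)$ by (A4), using fetched draws. Follow $\pi_b$ until that pair occurs, and keep its transition. Repeating plain steps gives an exact rule with $\limsup\tau_n/n<\infty$ a.s.

Put $\tau_0=-1$, and give each time $t\in(\tau_{k-1},\tau_k]$ the *label* $Y_{k-1}$. Let $N^x_n(i)$ count the discarded transitions from $i$ with label $x$ up to time $\tau_n$.

**Lemma 3.1 (Transport constraint).** *Fix $p\in\Theta$. Consider a rule such that, $\mathbb P_p$-a.s., $Y_k\in R_p$ eventually and the empirical law of $(Y_{k-1},J_k)$ converges to $\mu(x)K_p(x,i)$. Then a.s. the following holds. Along any subsequence on which $\tau_n/n$ is bounded, every limit point of $(N_n^x/n)_{x\in R_p}$ equals $(\mu(x)m^x)_{x\in R_p}$ for some flow, and the corresponding limit of $\tau_n/n$ is $1+|m|$.*

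*Proof.* Fix $x,s,a,i$. Sum $1_{\{A_t=a\}}-\pi_t(a)$ over the times with label $x$ and $X_t=s$. Also sum $1_{\{X_{t+1}=s\}}-p_i(s)$ over the discarded transitions from $i$ with label $x$. Both sums are martingales with bounded increments, so at time $\tau_n$ they are $o(\tau_n)$ a.s.

The first fact gives (1), because the cone in (1) is closed and convex. A visit to $s$ with label $x$ either begins a gap or follows a discarded transition with label $x$. Together with the second fact, this gives (2). Only finitely many times have a label outside $R_p$, which proves the last claim. ∎

The next argument is a change of measure, as in lower bounds for adaptive control [4].

**Lemma 3.2 (Information constraint).** *For an exact rule, a.s. all the limiting flows in Lemma 3.1 satisfy (3).*

*Proof.* Fix $q\in\Theta$ with $q\gg p$. Let $\ell_n$ be the log-likelihood ratio of $p$ to $q$ for the whole history up to $X_{\tau_n+1}$. Let $\ell'_n$ be the same ratio for the first $n$ kept transitions. Then
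$$\mathbb E_p\,e^{\ell_n'-\ell_n}\le\mathbb E_q\,e^{\ell'_n}\le1.$$
By Markov's inequality and the Borel–Cantelli lemma, $\ell'_n\le\ell_n+2\log n$ eventually, a.s.

By exactness and the ergodic theorem, $\ell_n'/n\to D_\mu(K_p\|K_q)+D_e(p\|q)$. The martingale strong law gives
$$\ell_n=\sum_{t\le\tau_n}D\big(p_{(X_t,A_t)}\|q_{(X_t,A_t)}\big)+o(\tau_n).$$
Hence $\ell_n/n\to D_m(p\|q)+D_e(p\|q)$ along the subsequence defining $m$. This proves (3) for $q$. Both sides of (3) are continuous on $\{q\in\Theta:q\gg p\}$, so a countable dense set of $q$ suffices. ∎

We turn to the construction. A *segment* from $x$ consists of finitely many consecutive transitions starting at $x$, followed by a terminal pair whose transition has not yet been made. The terminal pair of a segment $\sigma$ is denoted by $\operatorname{end}\sigma$.

**Lemma 3.3.** *Let $m^x$ satisfy (1) and (2) at $p$, with all entries positive. There is an admissible strategy that generates a segment from $x$, whose law $\Gamma^x_q$ under $q\in\Theta$ has the following properties.*

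*(i) The length has geometric tails, locally uniformly in $q$. The law of the terminal pair has support $E_x$. This law and the mean transition counts are continuous in $q$.*

*(ii) Under $p$, the terminal pair has law $K_p(x,\cdot)$, and the mean number of transitions from $i$ is $m^x(i)$.*

*Proof.* Put $v(i)=m^x(i)+K_p(x,i)$ and $v(s)=\sum_av(s,a)$. In state $s$ use the distribution $v(s,\cdot)/v(s)$, which is admissible by (1). On seeing the pair $i$, halt with probability $K_p(x,i)/v(i)$.

Before halting, the state moves according to
$$U_q(s,y)=\sum_am^x(s,a)\,q_{(s,a)}(y)/v(s).$$
This matrix is irreducible and substochastic, and some row sum is less than one. Its spectral radius is therefore less than one, and (i) follows. The vector of mean visits under $p$ is the unique solution of $u=\delta_x+uU_p$. By (2) it equals $v$, which gives (ii). ∎

Under a model $q\neq p$, the terminal pair has a slightly wrong law. It is also correlated with the transitions in the segment. The next lemma removes both defects.

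Let $\Gamma$ be a law on segments whose terminal pair has law $z$. Let $\lambda$ be another law with the same finite support $E$ as $z$. A *buffer* of size $L$ is a family $b=(b_j)_{j\in E}$ of ordered lists holding $L$ segments in all, where the segments in $b_j$ end at $j$. Define a probability law on buffers by
$$\beta(b)\ \propto\prod_{\sigma\text{ in }b}\frac{\Gamma(\sigma)}{\lambda(\operatorname{end}\sigma)}.\tag{5}$$
Given a *request* $\zeta\in E$, a segment $\sigma$ and a buffer $b$, define $\Phi(\zeta,\sigma,b)$ as follows.

* If $b_\zeta$ is empty, put $\Phi(\zeta,\sigma,b)=(\zeta,\sigma,b)$. We call this a *refusal*.
* Otherwise remove the top segment $\sigma'$ of $b_\zeta$, and then place $\sigma$ on top of $b_{\operatorname{end}\sigma}$. Call the result $b'$, and put $\Phi(\zeta,\sigma,b)=(\operatorname{end}\sigma,\sigma',b')$.

**Lemma 3.4 (Exchange lemma).**

*(i) $\Phi$ preserves $\lambda\otimes\Gamma\otimes\beta$.*

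*(ii) Under this law, the probability of a refusal is a continuous function of $(z,\lambda)$. When $z=\lambda$ it equals $(|E|-1)/(L+|E|-1)$.*

*(iii) One can sample $\beta$ by rejection from independent draws from $\Gamma$ and $\lambda$, without knowing these laws. The acceptance probability is positive and continuous in $(z,\lambda)$.*

*Proof.* (i) After an exchange, $\sigma$ is on top of $b'_{\operatorname{end}\sigma}$, and $\operatorname{end}\sigma'=\zeta$. A second application of $\Phi$ therefore undoes the first, so $\Phi$ is an involution. In an exchange, the factor $\lambda(\zeta)$ cancels the denominator belonging to $\sigma'$ in (5). The weight of $(\zeta,\sigma,b)$ is thus $\Gamma(\sigma)\Gamma(\sigma')$ times a factor depending only on the other $L-1$ segments. The image has the same weight.

(ii) The vector $(v_j)$ of list lengths has law proportional to $\prod_j(z_j/\lambda_j)^{v_j}$. When $z=\lambda$, it is uniform on the nonnegative integer vectors with sum $L$. The stated fraction of these have $v_\zeta=0$.

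(iii) Order $E$ and draw $\sigma_1,\dots,\sigma_L$ from $\Gamma$. For each $l$ and each $j\ne\operatorname{end}\sigma_l$, make one draw from $\lambda$. Accept if each such draw equals its $j$ and the terminal pairs are in nondecreasing order. Sorted $L$-tuples correspond bijectively to buffers, and $\prod_{j\ne\operatorname{end}\sigma}\lambda(j)$ is proportional to $1/\lambda(\operatorname{end}\sigma)$. ∎

Except on a refusal, the first output of $\Phi$ is the pair at which the process actually stands. Yet it has exactly the requested law, and it is independent of the second output $\sigma'$. We call $\sigma'$ the *released* segment. Released segments can therefore serve as new data.

The next two lemmas turn such data into new requests. Fix $p\in\Theta$, and write $R=R_p$ and $f(q)=(K_q(x,\cdot))_{x\in R}$.

**Lemma 3.5.** *Let $c\in(0,\infty)^I$, $d\in(0,\infty)^R$ and $0<\theta_0<\theta<1$. Suppose that either*

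*(a) $\mathcal J_d(h)\le\theta_0\mathcal I_c(h)$ for all $h$ tangent to $\Delta_p$, or*

*(b) $D_d(f(p)\|f(q))\le\theta_0D_c(p\|q)$ for all $q\in\Theta$ with $q\gg p$.*

*Then there are a relatively open set $\Theta'\subset\Theta$ and a compact ball $B\subset\Theta'$ about $p$ in $\Delta_p$ such that*
$$D_d(f(r)\|f(q))\le\theta D_c(r\|q)\qquad(r\in B,\ q\in\Theta').\tag{6}$$
*In case (b) one can take $\Theta'=\Theta$.*

*Proof.* We first record three estimates. For distributions $u,u'$ with a common support and $v\gg u'$,
$$D(u\|v)-D(u'\|v)=D(u\|u')+\sum(u-u')\log(u'/v).$$
With $\psi(t)=t-1-\log t\ge0$, we have $\sum u'\psi(v/u')\le D(u'\|v)$ and $|\log t|\le C(\sqrt{\psi(t)}+\psi(t))$. Let $u,u'$ range over a compact set of distributions with a common support. Then for each $\eta>0$ and all sufficiently small $|u-u'|$,
$$|D(u\|v)-D(u'\|v)|\le\eta D(u'\|v)+C_\eta|u-u'|^2,\tag{7}$$
uniformly in $v$.

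For $q$ near $p$, let $\xi_i$ be the mass of $q_i$ outside $\operatorname{supp}p_i$, and put $\xi=\sum_i\xi_i$. Let $\tilde q\in\Delta_p$ be obtained by conditioning each $q_i$ on $\operatorname{supp}p_i$. For $r\in\Delta_p$,
$$D(r_i\|q_i)=D(r_i\|\tilde q_i)-\log(1-\xi_i)\ge D(r_i\|\tilde q_i)+\xi_i.\tag{8}$$
The vector $f_x(q)-f_x(\tilde q)$ is $O(\xi)$ and sums to zero on $E_x$. Expanding the logarithm gives, for every distribution $u_x$ on $E_x$,
$$|D(u_x\|f_x(q))-D(u_x\|f_x(\tilde q))|\le C\xi\,\big(|u_x-f_x(\tilde q)|+\xi\big).\tag{9}$$
We take $B$ so small that these estimates hold for all $q$ in a neighbourhood of $B$.

Assume (a). Let $r\in\Delta_p$ and $q$ be within $\epsilon$ of $p$, and put $h=\tilde q-r$. Taylor's formula gives
$$D_c(r\|\tilde q)=\tfrac12\mathcal I_c(h)+O(\epsilon|h|^2),\qquad D_d(f(r)\|f(\tilde q))=\tfrac12\mathcal J_d(h)+O(\epsilon|h|^2).$$
Since $\mathcal I_c$ is positive definite, (6) holds for $(r,\tilde q)$ when $\epsilon$ is small. Passing from $\tilde q$ to $q$ adds at most $C\epsilon\xi$ to the left side, by (9). It adds at least $\theta\xi\min_ic_i$ to the right side, by (8). Hence (6) holds with $\Theta'$ a small neighbourhood of $p$.

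Assume (b). Letting $q\to p$ in $\Delta_p$ gives (a), so (6) holds for $q$ in a neighbourhood of $p$. If $q\not\gg p$, the right side of (6) is infinite. For the remaining $q$, Pinsker's inequality bounds $D_c(p\|q)$ away from zero, and (7) gives
$$D_d(f(r)\|f(q))\le(1+\eta)\theta_0D_c(p\|q)+C_\eta|r-p|^2,$$
$$D_c(r\|q)\ge(1-\eta)D_c(p\|q)-C_\eta|r-p|^2.$$
Choose $\eta$ small and then shrink $B$. ∎

The following lemma combines a Gaussian comparison of experiments, as in [7], with the subtraction of coins, as in [15].

**Lemma 3.6 (Producing requests).** *In the situation of Lemma 3.5, for all large $n$ there is a procedure with the following properties. It receives $\lceil c_in\rceil$ independent draws from each $q_i$, and it may ask for more.*

*(i) For every $q\in\Theta$ it terminates a.s. and returns, for each $x\in R$, a list of $\lceil d_xn\rceil$ elements of $E_x$.*

*(ii) For every $q\in\Theta'$ the entries are independent, and those in list $x$ have law $K_q(x,\cdot)$.*

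*(iii) For $q$ in the ball of $\Delta_p$ concentric with $B$ and of half its radius, it asks for more draws with probability at most $3n^{-1/4}$.*

*Proof.* Put $\delta=n^{-1/4}$, $\rho=n^{-1/2}\log^2n$ and $\epsilon_n=n\rho^3=o(\delta)$.

*Step 1: an approximate sampler.* Use coordinates obtained by deleting one entry from each distribution on its support. For $r\in\Delta_p$ near $B$, let $\Sigma(r)$ be block diagonal, with the multinomial covariance matrices of the $r_i$, divided by $c_i$, as blocks. Define $V(r)$ in the same way from $f_x(r)$ and $d_x$. Let $G(r)$ be the Jacobian of $f$ along $\Delta_p$.

Letting $q\to r$ in (6) gives $G^{\mathsf T}V^{-1}G\preceq\theta\Sigma^{-1}$, or equivalently $G\Sigma G^{\mathsf T}\preceq\theta V$. Hence
$$W=V-G\Sigma G^{\mathsf T}$$
is uniformly positive definite near $B$. All these matrices are Lipschitz in $r$. Write $\varphi_W$ for the centred Gaussian density with covariance $W$, equal to $1$ in dimension zero.

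Let $r$ be the tuple of empirical distributions of the input. Let $\alpha_n$ and $\alpha'_n$ be the cell volumes of the lattices of input and output empirical distributions. Choose an output empirical distribution $u$ with probability
$$k(r,u)=(1-2\delta)\,\alpha'_n\,\varphi_{W(r)/n}(u-f(r))\;1\{r\in B,\ |u-f(r)|\le n^{-1/2}\log n\}.$$
Return uniformly random lists with empirical distribution $u$. With the remaining probability, declare failure.

Comparing the sum with an integral gives $\sum_uk(r,u)=(1-2\delta)(1+O(\epsilon_n))<1$ for $r\in B$. For $q$ as in (iii), the event $r\notin B$ has exponentially small probability. The failure probability is then at most $3\delta$.

*Step 2: domination.* Let $Q_q(r)$ be the probability of the input empirical distribution $r$. Let $T_q(u)$ be the probability of $u$ under the law required in (ii). We claim that for large $n$,
$$T'_q(u):=\sum_rQ_q(r)k(r,u)\le(1-\delta)T_q(u)\qquad\text{for all }u\text{ and all }q\in\Theta'.\tag{10}$$
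We need only consider terms with $Q_q(r)k(r,u)>0$.

Suppose first that $|r-q|>\rho$. The standard multinomial bounds give
$$Q_q(r)\le e^{-nD_c(r\|q)},\qquad T_q(u)\ge n^{-C}e^{-(n+C)D_d(u\|f(q))}.$$
By (7) and (6), there is a fixed $\theta'<1$ such that
$$(n+C)D_d(u\|f(q))\le\theta'nD_c(r\|q)+C\log^2n.$$
Pinsker's inequality gives $nD_c(r\|q)\ge C^{-1}\log^4n$. There are polynomially many $r$, so these terms contribute $o(\delta)T_q(u)$ in total, uniformly in $q$ and $u$.

Suppose next that $|r-q|\le\rho$. Then $\xi$, $|r-\tilde q|$ and $|u-f(\tilde q)|$ are all $O(\rho)$. By (8) and (9),
$$\frac{Q_q(r)}{T_q(u)}\le e^{-n\xi(\min_ic_i-C\rho)}\,\frac{Q_{\tilde q}(r)}{T_{\tilde q}(u)}\le\frac{Q_{\tilde q}(r)}{T_{\tilde q}(u)}.$$
Evaluate $\Sigma,V,G,W$ at $\tilde q$. Stirling's formula and Taylor's formula give, uniformly,
$$Q_{\tilde q}(r)=(1+O(\epsilon_n))\,\alpha_n\varphi_{\Sigma/n}(r-\tilde q),$$
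$$T_{\tilde q}(u)=(1+O(\epsilon_n))\,\alpha'_n\varphi_{V/n}(u-f(\tilde q)),$$
$$k(r,u)\le(1-2\delta)(1+O(\epsilon_n))\,\alpha'_n\varphi_{W/n}\big(u-f(\tilde q)-G(r-\tilde q)\big).$$
In each formula the error in the exponent is $O(n\rho^3)$.

The lattice cells have diameter $O(1/n)$, so the densities vary by a factor $1+O(\rho)$ on each cell involved. We may therefore bound the sum over $r$ by the integral over the whole space. That integral is a Gaussian convolution with covariance $(W+G\Sigma G^{\mathsf T})/n=V/n$. These terms thus contribute at most $(1-2\delta)(1+O(\epsilon_n))T_q(u)$, and (10) follows.

*Step 3: completion.* Regard $T_q$ and $T'_q$ as measures on families of lists $\omega$. Both are uniform given $u$, so (10) holds for each $\omega$.

If Step 1 fails, draw $\omega$ from $T_q$ using (A4) and new draws. A coin of bias $z=T'_q(\omega)/(T_q(\omega)+T_q'(\omega))$ can be tossed as follows. Choose one of the two samplers by a fair toss and run it on new draws. Repeat until $\omega$ is returned, and report which sampler returned it. By Lemma 2.1 we can accept $\omega$ with probability
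$$F(z)=\tfrac12\max\{\delta,\ 1-z/(1-z)\},\qquad F(1)=\delta/2 .$$
Repeat with new $\omega$ until acceptance.

Since $F\ge\delta/2$, this terminates for every $q\in\Theta$. For $q\in\Theta'$, (10) shows that the accepted $\omega$ has law proportional to $T_q-T'_q$. The mass of $T_q-T'_q$ is the failure probability of Step 1. The overall output therefore has law $T_q$. ∎

A *program* $(\Theta',O,g,N_0)$ is a family of procedures indexed by $N\ge N_0$. Here $\Theta'\subset\Theta$ is relatively open, and $O\subset\Theta'$ is open in a face. From any initial state, the $N$th procedure must:

* keep $N$ transitions in a.s. finite time, for every model in $\Theta$;
* be exact for every model in $\Theta'$;
* take at most $gN$ steps with probability at least $1-N^{-1/5}$, for every model in $O$.

**Lemma 3.7 (Using the discarded transitions twice).** *Let $(m^x)$ be a flow at $p$ and let $g>1+|m|$. If (3$'$) holds, there is a program $(\Theta',O,g,N_0)$ with $p\in O$. If (3) holds, there is one with $\Theta'=\Theta$.*

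*Proof.* Choose $\epsilon>0$ with $1+|m|+5\epsilon<g$. The vectors $m^x+\epsilon w_p$ form a flow with positive entries. Let $\Gamma^x_q$, $x\in R$, be the corresponding segment laws from Lemma 3.3.

Put $c=m+\epsilon w_p/2$. Since $m_i<c_i$ for all $i$, there are $\eta>0$ and $\theta_0\in(0,1)$ with $(1+\eta)m\le\theta_0c$. Put $d=(1+\eta)\mu_p$ on $R$. Lemmas 3.5 and 3.6 now apply, and they supply $\Theta'$. Let $\Lambda$ and $L$ be integers to be chosen below, and put $n=\lceil N/\Lambda\rceil$.

*The procedure.* Let $q$ denote the true model. For each $x\in R$, first draw an independent buffer of size $L$ with law (5), where $\Gamma=\Gamma^x_q$ and $\lambda=K_q(x,\cdot)$. This is possible by Lemma 3.4(iii), because both laws can be simulated from fetched draws.

Then run $\Lambda$ epochs of $n$ selections each, stopping once $N$ transitions have been kept.

At the start of an epoch, go through the segments released in the previous epoch, in order. For each $i$, extract the outcomes of the first $\lceil c_in\rceil$ transitions from $i$, and fetch any that are missing. In the first epoch all are fetched. Apply Lemma 3.6 to obtain a new list of requests for each $x\in R$. Throw away the old requests and the old released segments.

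A selection begins in the state $x=Y_k$. If $x\notin R$, make a plain step. Otherwise proceed as follows.

1. Take the next request $\zeta$ from list $x$. If the list is exhausted, obtain $\zeta$ from (A4).
2. Run the strategy of Lemma 3.3 on the actual process. This produces a segment $\sigma$, whose transitions are discarded.
3. Compute $(J,\sigma',b')=\Phi(\zeta,\sigma,b)$, where $b$ is the buffer for $x$. Replace $b$ by $b'$ and release $\sigma'$.
4. If there was no refusal, the current pair is $J$, and we keep its transition. After a refusal, follow $\pi_b$ until $J$ occurs and keep that transition.

Every part terminates a.s. for every $q\in\Theta$.

*Exactness.* Let $q\in\Theta'$. We show by induction that, conditionally on the transitions kept so far, the following objects are mutually independent:

* the buffers, with laws (5);
* the unused requests, those in list $x$ having law $K_q(x,\cdot)$;
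* the segments released in the current epoch, each having law $\Gamma_q^x$, where $x$ is the state at which its selection began.

Which requests are unused, and the starting states of the released segments, are determined by the kept transitions.

Consider a selection from $x\in R$. By the strong Markov property, $\sigma$ has law $\Gamma^x_q$ and is independent of the objects above. By Lemma 3.4(i), $(J,\sigma',b')$ has the same product law as $(\zeta,\sigma,b)$, and it is independent of the untouched objects. Thus $J_{k+1}=J$ has law $K_q(x,\cdot)$, and conditioning on $J$ preserves the assertion. The state $Y_{k+1}$ is a new draw from $q_J$, so conditioning on it also preserves the assertion. A plain step uses none of the listed objects.

Consider next a change of epoch. Conditionally on the kept transitions, the released segments can be realized by reading successive outcomes from independent i.i.d. stacks, one with law $q_i$ for each $i$. The unread entries are i.i.d. and independent of what has been read. Replacing fetched draws by unread entries therefore does not change the joint law. After this replacement, the input to Lemma 3.6 is just the first $\lceil c_in\rceil$ entries of each stack.

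Hence this input has the required product law and is independent of the buffers. Lemma 3.6(ii) restores the assertion for the new epoch. This proves exactness.

*Duration.* Fix a compact neighbourhood of $p$ in $\Delta_p$ on which Lemma 3.6(iii) holds. On this neighbourhood, let $t_*$ bound the mean duration of a fetch and of a walk after a refusal. Choose $\Lambda$ and $L$ so that
$$2t_*|c|\le\epsilon\Lambda,\qquad 4t_*|S||I|\le\epsilon L.$$
Then take a sufficiently small neighbourhood $O$ of $p$ in $\Delta_p$. For $q\in O$, the matrix $M_q$ has the same support as $M_p$.

We bound the duration of $\Lambda$ full epochs. Each statement below fails with probability $O(n^{-1/4})$, uniformly for $q\in O$. We use Chebyshev's inequality. We also use the fact that additive functionals of a finite chain with one recurrent class differ from their stationary means by $O(\sqrt n)$ in $L^2$, locally uniformly in the chain.

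(a) In each epoch, the fraction of selections beginning at $x$ is as close to $\mu_p(x)$ as we wish. In particular, no request list is exhausted.

(b) By (a) and Lemma 3.3, the segments run in each epoch have total length at most $(|m|+2\epsilon)n$.

(c) The released segments have the conditional laws found above. Their number of transitions from $i$, divided by $n$, is therefore close to $m(i)+\epsilon w_p(i)>c_i$. So no input is missing after the first epoch. By Lemma 3.6(iii), no further draws are asked for in any epoch.

(d) Fetching the input of the first epoch takes at most $2t_*|c|n\le\epsilon\Lambda n$ steps.

(e) Within an epoch, successive uses of one buffer are driven by i.i.d. requests and segments. Its list lengths form a stationary irreducible finite Markov chain. By Lemmas 3.3 and 3.4(ii), the refusal probability is below $|I|/L$ when $O$ is small. Hence its first $n$ uses, continued artificially if necessary, contain at most $2n|I|/L$ refusals. The walks after all refusals take at most $4t_*|S||I|\Lambda n/L\le\epsilon\Lambda n$ steps.

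(f) Initializing the buffers takes a time of bounded mean. So do the plain steps, since the states outside $R$ are transient for $M_q$. By Markov's inequality these take at most $\epsilon\Lambda n$ steps.

Adding the kept transitions, the duration is at most $(1+|m|+5\epsilon)\Lambda n$ with probability $1-O(N^{-1/4})$. Since $\Lambda n\le N+\Lambda$, the lemma follows for large $N_0$. ∎

**Proof of Theorem 2.2.** Lemmas 3.1 and 3.2 give (i). Applying (i) to the rule made of plain steps shows that $\gamma$ is finite.

For each rational $g$, Lemma 3.7 covers $\{p:\gamma(p)<g\}$ by the sets $O$ of programs with bound $g$ and $\Theta'=\Theta$. There are finitely many faces, so countably many of these programs suffice. Enumerate them, over all rational $g$, as $(\Theta_l,O_l,g_l,N_{0,l})$, $l\ge1$.

The rule works in blocks, and block $j$ keeps $N_j=j^6$ transitions. Fix $j_0\ge0$. Using separate fetches, maintain a pilot sample that has $j+j_0$ draws from each $p_i$ before block $j$. Let $\hat p_j$ be its empirical model, and put
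$$C_j=\{q\in\Delta:\ \|q-\hat p_j\|_\infty\le(j+j_0)^{-1/3}\}.$$
By Hoeffding's inequality, for every $p\in\Theta$,
$$\mathbb P_p(p\notin C_j)\le2|I||S|\exp\big(-2(j+j_0)^{1/3}\big).\tag{11}$$
Call program $l\le j$ *eligible* for block $j$ if
$$N_{0,l}\le N_j,\qquad C_j\cap\Theta\subset\Theta_l,\qquad C_j\cap\Delta_{\hat p_j}\subset O_l.$$
Run the first eligible program with the least $g_l$. If none is eligible, use plain steps. Each block is exact conditionally on the entire past, so the rule is exact.

Fix $p\in\Theta$. Almost surely, $p\in C_j$ and $\Delta_{\hat p_j}=\Delta_p$ for all large $j$. From then on, every eligible program has $p\in O_l$. Moreover, each fixed program with $p\in O_l$ is eventually eligible. Hence the chosen bounds $g_l$ have limit superior at most $\gamma(p)$.

The probability that the chosen program has $p\in O_l$ and exceeds its time bound is at most $j^{-6/5}$. By the Borel–Cantelli lemma this happens finitely often. The pilot fetches before block $j$ have bounded mean duration, so they eventually take at most $j^2$ steps. Since $N_{j+1}=o(N_1+\dots+N_j)$, we get $\limsup\tau_n/n\le\gamma(p)$ a.s. Together with (i), this proves (ii). ∎

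**Proof of Corollary 1.** With a fixed behaviour policy, (1) says that $m^x(s,a)+K_p(x,(s,a))=v^x(s)\pi_b(a|s)$ for some vector $v^x$. Equation (2) becomes $v^x(\mathrm{Id}-P)=\delta_x-M(x,\cdot)$. Its solutions are
$$v^x=(\delta_x-M(x,\cdot))Z+t_x\nu,\qquad t_x\in\mathbb R.$$
The condition $m^x\ge0$ says that $t_x$ is at least the maximum appearing in $T(p)$. Since $\mu M=\mu$, the possible averages are exactly $m=tw-e$ with $t\ge T(p)$. For these, $1+|m|=t$. Substituting into (3) gives (4).

If $p$ is known, Lemma 3.1 still gives the lower bound $T(p)$. The strategies of Lemma 3.3 attain $T(p)+\epsilon$ for every $\epsilon>0$. ∎

## 4 Discussion on the assumptions: Relaxation of exactness

Constraint (3) involves models far from $p$, because an exact rule may never rule them out. We now allow a small error.

For a given rule, consider the total variation distance from the law of the infinite sequence $(Y_n,J_{n+1},Y_{n+1},\dots)$ to the set of laws of target chains with arbitrary initial distribution. Let $\mathrm{err}_n$ be its supremum over $p\in\Theta$ and initial states. Call the rule *asymptotically exact* if $\mathrm{err}_n\to0$. Define
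$$\gamma_0(p)=1+\inf\{|m|:\ (m^x)\text{ is a flow satisfying (3}'\text{)}\}.$$

**Theorem 4.1.** *Assume (A1)–(A4).*

*(i) For every $\epsilon>0$ there is an asymptotically exact rule with $\mathrm{err}_0\le\epsilon$ such that $\limsup\tau_n/n\le\gamma_0(p)$, $\mathbb P_p$-a.s., for every $p\in\Theta$.*

*(ii) Let $p\in\Theta$ and let $g$ be a constant. If an asymptotically exact rule satisfies $\limsup\tau_n/n\le g$, $\mathbb P_p$-a.s., then $g\ge\gamma_0(p)$.*

*Proof.* (i) Repeat the construction in the proof of Theorem 2.2, using the programs that Lemma 3.7 provides under (3$'$). The analysis of the duration is unchanged.

Block $j$ is conditionally exact whenever $p\in C_j$. For comparison, modify the rule from block $j$ onwards so that it uses plain steps in every block $l$ with $p\notin C_l$. The modified sequence is a target chain from block $j$ onwards. It differs from the actual sequence with probability at most $\sum_{l\ge j}\mathbb P_p(p\notin C_l)$. By (11), this tends to zero uniformly in $p$. For $j=1$ it is at most $\epsilon$ when $j_0$ is large.

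(ii) The hypothesis of Lemma 3.1 is a tail event that has probability one for target chains. It therefore holds for the given rule.

Fix $g'>g$, and observe the first $t_n=\min\{\tau_n+1,\lfloor g'n\rfloor\}$ transitions. Under $p$, a.s. $t_n=\tau_n+1$ eventually. The set of flows is closed and convex. By Lemma 3.1 and bounded convergence, there is a subsequence along which the expected numbers of observed transitions from each $i$, divided by $n$, converge to $m(i)+e(i)$. Here $m$ is the average of a flow, and $1+|m|\le g'$.

Fix $h$ tangent to $\Delta_p$, and put $q_n=p+h/\sqrt n$. By the chain rule, the relative entropy between the laws of the observations under $p$ and $q_n$ tends to $\frac12\mathcal I_{m+e}(h)$ along this subsequence. Their likelihood ratio has second moment at most $(1+C/n)^{g'n}$ under $p$. Hence $\mathbb P_{q_n}(t_n\ne\tau_n+1)\to0$ as well.

Consider the statistic
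$$n^{-1/2}\sum_{\sqrt n<k\le n}\partial_h\log\big[K_p(Y_{k-1},J_k)\,p_{J_k}(Y_k)\big],$$
set to zero if $t_n\ne\tau_n+1$ or if a term is undefined. Put $v=\mathcal J_\mu(h)+\mathcal I_e(h)$. For target chains, the martingale central limit theorem gives this sum the limit law $N(0,v)$ under $p$ and $N(v,v)$ under $q_n$. The same limits hold for the rule, because $\mathrm{err}_{\lfloor\sqrt n\rfloor}\to0$.

The two limit laws have relative entropy $v/2$. Data processing and lower semicontinuity of relative entropy give $v\le\mathcal I_{m+e}(h)$. This is (3$'$), so $g'\ge\gamma_0(p)$. ∎

For a fixed behaviour policy, the proof of Corollary 1 gives
$$\gamma_0(p)=\max\Big\{T(p),\ \sup_{h\ne0}\frac{\mathcal I_e(h)+\mathcal J_\mu(h)}{\mathcal I_w(h)}\Big\},\tag{12}$$
where an empty supremum is zero.

## 5 Application: Off-policy temporal difference learning

In this section $\Pi(s)=\{\pi_b(\cdot|s)\}$, and $\Theta$ is the set of all models for which $P_p$ is irreducible. Given a target policy $\pi$, take
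$$K_p(x,(s,a))=\nu_p(s)\pi(a|s).\tag{13}$$

Assumption (A3) holds because $\nu_p$ is positive and rational in $p$, and $M_p$ has equal rows. To verify (A4), choose a root uniformly from $S$ and draw one $P_p$-step from every other state. Return the root if the resulting arrows form a tree directed towards it, and otherwise repeat. By the Markov chain tree theorem (see [10, 17]), $\nu_p(s)$ is proportional to the total weight of the trees rooted at $s$. The output thus has law $\nu_p$, and the success probability is positive and continuous in $p$. Then draw the action from $\pi$.

### 5.1 *From Markov noise to i.i.d. noise*

First let $|A|=1$, so that we observe an unknown irreducible chain $P$. Put $H(x)=\max_y\{-Z(x,y)/\nu(y)\}$. This is the least mean time in which the known chain can be stopped in law $\nu$ from $x$ [11]. The reset time and the mixing time of [11, 12] are
$$t_{\rm reset}=\sum_x\nu(x)H(x),\qquad t_{\rm mix}=\max_xH(x).$$
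Let $\sigma^2(\phi)$ be the asymptotic variance in the central limit theorem for $\sum_t\phi(X_t)$. Define the integrated autocorrelation time and an entropy constant by
$$t_{\rm int}=\sup_{\phi\text{ nonconstant}}\frac{\sigma^2(\phi)}{\operatorname{Var}_\nu\phi},\qquad \kappa=\sup_{Q\gg P,\ Q\ne P}\frac{D(\nu_P\|\nu_Q)}{\sum_x\nu_P(x)D(P(x,\cdot)\|Q(x,\cdot))}.$$

**Theorem 5.1.** *For irreducible chains on a given finite set $S$ with $|S|\ge2$, the optimal spacing of i.i.d. stationary transitions, in the sense of Theorems 2.2 and 4.1, is as follows.*

| *Setting* | *Optimal spacing* |
|---|---|
| *known chain* | $1+t_{\rm reset}$ |
| *unknown chain, asymptotically exact* | $\gamma_0=1+\max\{t_{\rm reset},t_{\rm int}\}$ |
| *unknown chain, exact* | $\gamma=1+\max\{t_{\rm reset},\kappa\}$ |

*Moreover, $\gamma_0\le1+2t_{\rm mix}$ and $\gamma\ge1/\min_x\nu(x)\ge|S|$.*

*Proof.* Here $e=w=\mu=\nu$ and $MZ=0$, so $T=1+t_{\rm reset}$. Corollary 1 gives the first and third rows.

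For the second row, let $\nu(\phi)=0$. Differentiating $\nu P=\nu$ gives $(\partial_h\nu)(\phi)=\nu hZ\phi$. By the Cauchy–Schwarz inequality, the supremum of its square over $\mathcal I_\nu(h)\le1$ is
$$\sum_x\nu(x)\operatorname{Var}_{P(x,\cdot)}(Z\phi)=2\nu(\phi\,Z\phi)-\nu(\phi^2)=\sigma^2(\phi).$$
Also $\mathcal J_\nu(h)=\sup_\phi\,[(\partial_h\nu)(\phi)]^2/\operatorname{Var}_\nu\phi$. Exchanging the two suprema and using (12) gives the second row.

The matrix $U(x,y)=Z(x,y)+H(x)\nu(y)$ is nonnegative. It has row sums $H(x)$, and it satisfies $\nu U=t_{\rm reset}\nu$ and $U\phi=Z\phi$. By Cauchy–Schwarz,
$$\nu(\phi\,Z\phi)\le\sqrt{t_{\rm mix}t_{\rm reset}}\;\nu(\phi^2).$$
Hence $t_{\rm int}\le2t_{\rm mix}-1$, which gives the bound on $\gamma_0$.

Finally, obtain $Q$ from $P$ by replacing row $x$ with $(1-\epsilon)\delta_x+\epsilon P(x,\cdot)$. This multiplies the unnormalized stationary weight of $x$ by $1/\epsilon$. As $\epsilon\to0$, the numerator in $\kappa$ is $(1-\nu(x))\log(1/\epsilon)+O(1)$. The denominator is $\nu(x)(1-P(x,x))\log(1/\epsilon)+O(1)$. Thus $\kappa\ge1/\nu(x)-1$. ∎

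**Remark 3.** Either term in $\gamma_0$ can be the larger. For a two-state chain with switching probabilities $a$ and $b$, we have $t_{\rm reset}=1/(a+b)$ and $t_{\rm int}=2/(a+b)-1$. Not knowing the chain increases the asymptotically exact spacing precisely when $a+b<1$.

**Remark 4.** The two notions of exactness can be far apart. Consider the walk on $\{0,1\}^d$ that resamples one uniformly chosen coordinate. Here $t_{\rm reset}=d\sum_{k\le d}1/k$ and $t_{\rm int}=2d-1$. So $\gamma_0$ equals the known-model optimum, of order $d\log d$, whereas $\gamma\ge2^d$.

**Remark 5.** Dropping data at a fixed lag, as in [16], uses a lag of the order of the mixing time multiplied by the logarithm of the sample size. Theorems 4.1 and 5.1 give a bounded asymptotic spacing without knowledge of the mixing time. The whole infinite sequence is then within any prescribed total variation distance of an i.i.d. one.

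### 5.2 *The TDC algorithm with sub-sampling*

The analysis of gradient temporal difference learning in [18] assumes i.i.d. transitions. In the off-policy setting described in [5], their initial states have law $\nu_p$ and their actions follow $\pi$. This is the target (13).

Let $\phi_k$ and $\phi_k'$ be the feature vectors of the initial and final states of the $k$th kept transition. Let $R_k$ be its reward and $\alpha$ the discount factor. With step sizes $a(k)$ and $b(k)$, the TDC iteration is
$$\delta_k=R_k+\alpha\,\vartheta_k^{\mathsf T}\phi_k'-\vartheta_k^{\mathsf T}\phi_k,$$
$$\vartheta_{k+1}=\vartheta_k+a(k)\big[\delta_k\phi_k-\alpha\,\phi_k'\phi_k^{\mathsf T}u_k\big],\qquad u_{k+1}=u_k+b(k)\big(\delta_k-\phi_k^{\mathsf T}u_k\big)\phi_k .$$

**Corollary 2.** *Let the state and action sets be finite, and let the behaviour policy be known and have full support. There is a sub-sampling rule under which, for every model with irreducible behaviour chain, the kept transitions are exactly i.i.d. with law $\nu_p(s)\pi(a|s)p_{(s,a)}(y)$. The TDC iterates then have exactly the same joint law as with i.i.d. data. The spacing converges a.s. to (4), where $D_\mu(K_p\|K_q)=D(\nu_p\|\nu_q)$ and*
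$$T(p)=\sum_x\mu(x)\max_{s,a}\Big[\frac{\pi(a|s)}{\pi_b(a|s)}-\frac{Z(x,s)-(\mu Z)(s)}{\nu(s)}\Big].$$
*No rule that is exact for all these models has a smaller asymptotic spacing at any of them.*

*Proof.* Apply Theorem 2.2 and Corollary 1 to (13), and use Remark 2. ∎

Nothing here is specific to TDC. Any theorem about an algorithm driven by these i.i.d. data holds for its sub-sampled version, with time counted in kept transitions. Theorem 5.1 also gives quantitative support to the direct treatment of Markov noise in [5]: for an arbitrary unknown chain, an exact reduction to i.i.d. stationary transitions keeps asymptotically at most one transition in $|S|$.

## 6 Conclusion

Under (A1)–(A4), we found the optimal rate at which a finite controlled Markov chain with unknown dynamics can be sub-sampled into a prescribed target chain, both exactly and asymptotically exactly. Transport and information are the only constraints, and the exchange buffer lets the same discarded transitions meet both.

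The results concern almost sure long-run spacing. We give no bound on $\mathbb E\tau_n$, on the length of the initial transient, or on the computation required by the optimal rule. Finite-sample versions would be of interest. So would the variant in which the rule sees the next state before deciding. We also do not know whether $t_{\rm reset}$ can exceed $\kappa$ in Theorem 5.1.
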